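\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm,booktabs}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pen}{pen}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Optimal observation grids for Functional Linear Regression\\ with Noisy Discretized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scalar-on-function linear regression when $n$ periodic stationary Gaussian curves are recorded with noise at the same $p$ points, and we ask where these points should be placed. The covariance eigenvalues are unknown and of order $j^{-2a}$, and the slope has Sobolev regularity $k$. We determine the minimax prediction risk on every grid, up to constants which depend neither on $n$ nor on the grid. For a fixed positive noise level, its minimum over all grids of $p$ points is of order
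\[
n^{-\frac{2a+2k}{2a+2k+1}}+(np)^{-\frac{2a+2k}{4a+2k+1}}+p^{-(2a+2k)}+p^{-8a}.
\]
A data-driven estimator attains this rate on an explicit two-scale grid which depends on $p$ only. On the regular grid the last term is $p^{-4a}$, and we show that, up to constants, this grid is the worst among those with mesh of order $1/p$. On a typical grid of independent uniform points, the last term is $p^{-(8a-2)}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}
Functional data are modelled as curves but recorded at finitely many points. These points are often the same for all the curves and are fixed by a measurement protocol. Two questions then arise: how much accuracy is lost on a given grid, and which grid loses the least? For the mean function, Cai and Yuan \cite{CY} showed that equally spaced points are rate optimal among common grids.

\medskip\noindent
We consider these questions in the functional linear model
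\begin{equation}\label{eq:model}
Y_i=\int_0^1\beta(t)X_i(t)\,dt+\epsilon_i,\qquad Z_i(t)=X_i(t)+\eta_{i,t},\quad t\in T,\qquad i=1,\dots,n.
\end{equation}
Only $Y_i$ and $Z_i=(Z_i(t))_{t\in T}$ are observed. The curves are centered, periodic and stationary, and the grid $T$ is a set of $p$ distinct points of $\TT=\mathbb R/\Z$. The errors $\eta_{i,t}$ have variance $\tau^2$. The covariance eigenvalues are unknown and of order $j^{-2a}$, and $\beta$ has Sobolev regularity $k$. We write $s=a+k$ and
\begin{equation}\label{eq:r}
r_{n,p}=n^{-\frac{2s}{2s+1}}+\Big(\frac{\tau^2}{np}\Big)^{\frac{2s}{2s+2a+1}}+p^{-2s}.
\end{equation}

\medskip\noindent
For fully observed curves, the minimax prediction rate is the first term of \eqref{eq:r}; see Cardot and Johannes \cite{CaJ} and Brunel and Roche \cite{BR}. Our starting point is the work of Sphabmixay \cite{S}, who studied \eqref{eq:model} on the regular grid $T_p^{\rm reg}=\{h/p:0\le h<p\}$. That paper bounds the risk by $n^{-2s/(2s+1)}+p^{-(2a-1)/(2a)}$ for $a\ge1$, and proves optimality when $p\gtrsim(n/\ln^2n)^{2a}$. When each curve has its own random points, Yan and Yao \cite{YY1} proved that the minimax rate consists of the first two terms of \eqref{eq:r}. Cai and Li \cite{CL} obtained minimax rates and adaptive procedures for trigonometric eigenfunctions and unknown eigenvalues (see the account in \cite{YY2}). As we recall their result, the rate on the regular grid is $r_{n,p}+p^{-4a}$. We did not have their text at hand, so we derive this rate again below, and we claim no novelty for it.

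\medskip\noindent
These works take the sampling scheme as given. In this paper we characterize the minimax risk of every common grid (Theorem \ref{thm:every}) and find a rate optimal grid (Theorem \ref{thm:opt}). The results for three natural choices are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Grid & Minimax risk & \\
\midrule
regular & $r_{n,p}+p^{-4a}$ & worst among grids with mesh $O(1/p)$\\
independent uniform points & $r_{n,p}+p^{-(8a-2)}$ & up to powers of $\ln p$\\
two-scale & $r_{n,p}+p^{-8a}$ & best among all grids\\
\bottomrule
\end{tabular}
\end{center}
For example, let $a=1$, which is the regularity of Brownian motion, and $k\ge3$. For large $n$ the three risks are $p^{-4}$, about $p^{-6}$, and $p^{-8}$.

\medskip\noindent
The explanation is that $\beta$ solves a deconvolution problem with two unknown inputs. The cross-covariance $\E(YX(\cdot))$ is seen on $T$, whereas the covariance function is seen on the set of lags $T-T$. The regular grid has only $p$ lags, while a grid can have about $p^2$. The number of lags is not the only factor. A random grid has about $p^2$ lags, but we show that they all lie in the zero set of a function of mean one whose other Fourier coefficients are uniformly small. This costs a factor of about $p^2$ in the risk.

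\medskip\noindent
Several ideas that we use come from other fields. Irregular sampling as a remedy for aliasing goes back to Shapiro and Silverman \cite{SS}. The two-scale grid is a periodic version of the nested array of Pal and Vaidyanathan \cite{PV}. Such sparse rulers are used for Toeplitz covariance matrices by Eldar et al.\ \cite{ELMM}, and lattices with in-fill are used in geostatistics \cite{DL}. Our duality arguments follow Donoho \cite{D} and Juditsky and Nemirovski \cite{JN}. To our knowledge, the risk on an arbitrary grid, the optimal rate over all grids and the rate on a random common grid are new.

\medskip\noindent
\textbf{Outline of the paper.} Section 2 defines the two-scale grid, the estimator and the risk. Section 3 gives the risk of an arbitrary grid and an oracle inequality. Section 4 contains the explicit upper bounds. Section 5 contains the lower bounds and the solution of the design problem. The proofs are in the appendix.

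\medskip\noindent
\textbf{Notation:} For $j\in\Z$ we set $e_j(t)=e^{2\pi\mathrm ijt}$, $\jb j=1+|j|$ and $\gamma_j=\jb j^{-2a}$. The Fourier coefficients of $f$ are $f_j=\int_0^1f\overline{e_j}$, and $\|f\|_{(\nu)}^2=\sum_j\jb j^{2\nu}|f_j|^2$. The ball $W(k,L)$ consists of the real functions with $\|f\|_{(k)}\le L$; unlike the class in \cite{S}, it also bounds the mean of $f$. We write $\|\cdot\|_2$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the order on Hermitian matrices, and $|x|_\TT$ for the distance from $x$ to $\Z$. The mesh $\rho(D)$ of a finite set $D\subset\TT$ is the length of the longest open arc which avoids $D$. The constants $c,C,n_0,q_0$ and those implied by $\lesssim$ and $\asymp$ depend only on $a,k,L,c',\sigma_0,\sigma_1,\tau_1$, introduced in Section 3. They never depend on $n$, $\tau$ or the grid.

\section{Estimation procedure}
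\subsection{The two-scale grid}
Let $q\ge q'\ge1$ and $N=qq'$. We take a regular grid of $q$ points and add $q'$ equally spaced points in one of its cells:
\[
T_{q,q'}=T'\cup T'',\qquad T'=\Big\{\frac uq:0\le u<q\Big\},\qquad T''=\Big\{\frac{v+1/2}{N}:0\le v<q'\Big\}.
\]
For a budget of $p\ge2$ points we use $T_p^\star=T_{\lceil p/2\rceil,\lfloor p/2\rfloor}$. Each part of the grid gives a family of coefficients,
\[
\wt x_{i,j}=\frac1q\sum_{t\in T'}Z_i(t)\overline{e_j(t)},\qquad \wt w_{i,j}=\frac1{q'}\sum_{t\in T''}Z_i(t)\overline{e_j(t)}.
\]
The $\wt x_{i,j}$ are the Riemann sums used in \cite{S}. Their variance mixes the $j$th eigenvalue with the noise and with the eigenvalues of index $j\pm q,j\pm2q,\dots$ In the covariance of $\wt x_{i,j}$ and $\wt w_{i,j}$, the noise disappears and the first aliased indices are $j\pm N$ (Lemma \ref{lem:mom}).

\subsection{Estimating the slope function}\label{sec:est}
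Define
\[
\wh g_j=\frac1n\sum_{i=1}^nY_i\wt x_{i,j},\qquad \wh\lambda_j=\frac1n\sum_{i=1}^n\mathrm{Re}\big(\wt x_{i,j}\overline{\wt w_{i,j}}\big),
\]
and let $\wh v_j$, $\wh u_j$ and $\wh\varsigma^{\,2}$ be the empirical means of $|\wt x_{i,j}|^2$, $|\wt w_{i,j}|^2$ and $Y_i^2$. Let $\mathcal M$ be the set of integers $1\le m\le\min(n,q/2)$. As is usual when the operator is estimated \cite{CH}, we keep only the dimensions for which the estimated eigenvalues are significant:
\[
\wh{\mathcal M}=\Big\{m\in\mathcal M:\ \wh\lambda_j>(\ln n)\sqrt{\wh v_j\wh u_j/n}\ \text{ for all }|j|<m\Big\}.
\]
For $m\in\wh{\mathcal M}$ we set
\[
\wh\beta_m=\sum_{|j|<m}\frac{\wh g_j}{\wh\lambda_j}e_j,\qquad \pen(m)=\frac{96\,\wh\varsigma^{\,2}}n\sum_{|j|<m}\frac{\wh v_j}{\wh\lambda_j},
\]
and we select
\[
\wh m\in\argmin_{m\in\wh{\mathcal M}}\Big(-\sum_{|j|<m}\frac{|\wh g_j|^2}{\wh\lambda_j}+\pen(m)\Big).
\]
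The estimator $\wt\beta$ is obtained by projecting each Fourier coefficient of $\wh\beta_{\wh m}$ onto the disc $\{|z|\le n\}$. If $\wh{\mathcal M}$ is empty, $\wt\beta=0$. No parameter of the model enters the grid or the estimator.

\subsection{Risk measure}
Let $\Gamma$ be the covariance operator of $X$. By stationarity $\Gamma e_j=\lambda_je_j$, with $\lambda_{-j}=\lambda_j$. The prediction error on a new curve is measured by $\|f\|_\Gamma^2=\sum_j\lambda_j|f_j|^2$. The minimax risk of a grid $T$ is
\[
R_n(T)=\inf_{\check\beta}\ \sup_{\beta\in W(k,L),\,\lambda,\,\sigma}\E\|\check\beta-\beta\|_\Gamma^2,
\]
where $\lambda$ and $\sigma$ range over the sets given below. The infimum is over all estimators, which may use $T$, $\tau$ and the constants of the model. We denote by $R_n^\circ(T)$ the same quantity when the spectrum is known and equal to $\gamma$.

\section{Main results}
We fix $k>0$ and $L>0$. The curves $X_i$ and the errors $\epsilon_i$, $\eta_{i,t}$ are mutually independent, and we assume the following.
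\begin{itemize}
\item \textbf{(H1)} The $X_i$ are centered Gaussian processes with $\E(X_i(t)X_i(t'))=\sum_j\lambda_je_j(t-t')$.
\item \textbf{(H2)} $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\eta_{i,t}\sim\mathcal N(0,\tau^2)$, with $\sigma\in[\sigma_0,\sigma_1]$, $0<\sigma_0<\sigma_1$, and $\tau\in[0,\tau_1]$.
\item \textbf{(H3)} $\gamma_j/c'\le\lambda_j\le c'\gamma_j$ for all $j$, where $a>1/2$ and $c'>1$.
\end{itemize}
Assumption \textbf{(H2)} allows noiseless curves. Assumption \textbf{(H3)} is the two-sided condition of \cite[Theorem 5.1]{S}. It does not require the spectrum to be monotone. Remarks \ref{rem:sigma} and \ref{rem:mono} discuss a known $\sigma$ and monotone spectra.

\medskip\noindent
We attach two numbers to a grid $T$. For an even summable real sequence $\delta$ and a real function $\theta\in L^2$, let
\[
K_\delta=\Big(\sum_l\delta_le_l(t-t')\Big)_{t,t'\in T},\qquad \Phi\theta=\Big(\sum_j\gamma_j^{1/2}\theta_je_j(t)\Big)_{t\in T},\qquad \Sigma=K_\gamma+\tau^2I.
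\]
Then $\Phi\Phi^*=K_\gamma$, and $\Sigma$ is positive definite because the points of $T$ are distinct. The first number is
\[
\mathcal B_n(T)=\sup\Big\{\sum_u\|\theta^u\|_{L^2}^2:\ \sum_u\|\theta^u\|_{(s)}^2\le1,\quad n\sum_u(\Phi\theta^u)(\Phi\theta^u)^\top\preceq\Sigma\Big\},
\]
where $(\theta^u)$ ranges over finite families of real functions. For the second, let $\mathcal C$ be the set of even real sequences with $|\delta_l|\le\gamma_l$ for all $l$, and set
\[
\omega_j=\sup\Big\{\delta_j:\ \delta\in\mathcal C,\ n\|\Sigma^{-1/2}K_\delta\Sigma^{-1/2}\|_F^2\le1\Big\},\qquad \mathcal A_n(T)=\sup_j\jb j^{2a-2k}\omega_j^2 .
\]
Thus $\omega_j$ is the order of the largest change in $\lambda_j$ that $n$ curves observed on $T$ cannot detect. Both $\mathcal B_n(T)$ and $\omega_j$ are values of convex programs.

\begin{theorem}\label{thm:every}
For every $n\ge1$ and every finite grid $T$,
\[
R_n^\circ(T)\asymp\mathcal B_n(T)\qquad\text{and}\qquad R_n(T)\asymp\mathcal B_n(T)+\mathcal A_n(T).
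\]
\end{theorem}
There is no condition on the size or the spacing of $T$. The term $\mathcal A_n(T)$ is the whole cost of not knowing the spectrum, and the spectrum acts on the law of $Z_i$ only through the covariance at the lags $T-T$.

\medskip\noindent
The next result concerns the estimator of Section \ref{sec:est}. Let $\beta^{(m)}=\sum_{|j|<m}\beta_je_j$ and
\[
\mathcal M^\circ=\{m\in\mathcal M:\ m^{2a}+\tau^2m^{4a}/q\le n/\ln^3n\}.
\]
\begin{theorem}\label{thm:oracle}
There exist $n_0$ and $q_0$ such that, on the grid $T_{q,q'}$ with $q\ge q'\ge q_0$, for $n\ge n_0$ and $\beta\in W(k,L)$,
\[
\E\|\wt\beta-\beta\|_\Gamma^2\lesssim\min_{m\in\mathcal M^\circ}\Big(\|\beta-\beta^{(m)}\|_\Gamma^2+\frac mn+\frac{\tau^2m^{2a+1}}{nq}\Big)+q^{-2s}+(qq')^{-4a}.
\]
\end{theorem}
The oracle inequalities of \cite{S} contain the error made in reconstructing an individual curve. No such term appears here, and the contribution of the measurement noise vanishes as $n\to\infty$.

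\section{Convergence rates over Sobolev spaces}
We now give explicit upper bounds. Definition \eqref{eq:r} is used for all real $p\ge1$.
\begin{theorem}\label{thm:upper}
\begin{itemize}
\item[(i)] Under the conditions of Theorem \ref{thm:oracle},
\[
\E\|\wt\beta-\beta\|_\Gamma^2\lesssim r_{n,q}+(qq')^{-4a}.
\]
\item[(ii)] For every $n$ and every grid $T$, we have $R_n^\circ(T)\lesssim r_{n,1/\rho(T)}$ and
\[
R_n(T)\lesssim r_{n,1/\rho(T)}+\min\big\{\rho(T)^{4a},\ \rho(T-T)^{4a-1}\big\}.
\]
\item[(iii)] Let $T$ consist of $p\ge2$ independent uniform points. With probability at least $1-C/p$, for all $n$,
\[
R_n(T)\lesssim r_{n,p/\ln p}+p^{-(8a-2)}(\ln p)^{4a-1}.
\]
\end{itemize}
\end{theorem}
In (iii), and in Theorem \ref{thm:random} below, $R_n(T)$ is the minimax risk of the realized grid. Part (i) shows that few additional points can be enough. If $a<k<3a$, adding about $q^{(k-a)/(2a)}=o(q)$ points to a regular grid of size $q$ brings the risk down to $r_{n,q}$.

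\section{Lower bounds and the optimal grid}
The first lower bound holds for all grids and all estimators.
\begin{theorem}\label{thm:lower}
For every $n$ and every grid $T$ of $p$ points,
\[
\mathcal B_n(T)\gtrsim r_{n,p}\qquad\text{and}\qquad\mathcal A_n(T)\gtrsim\rho(T-T)^{4a}\ge p^{-8a}.
\]
\end{theorem}
The exponent of $\rho(T-T)$ is $4a$ here and $4a-1$ in Theorem \ref{thm:upper}(ii). Neither can be improved in general. The two-scale grid attains the first, and the next result shows that random grids attain the second up to logarithms.
\begin{theorem}\label{thm:random}
Let $T$ consist of $p\ge2$ independent uniform points. With probability at least $1-C/p$, for all $n$,
\[
R_n(T)\gtrsim r_{n,p}+p^{-(8a-2)}(\ln p)^{-6}.
\]
\end{theorem}
We can now solve the design problem.
\begin{theorem}\label{thm:opt}
For all $n\ge1$ and $p\ge2$,
\[
\inf_{|T|=p}R_n(T)\asymp R_n(T_p^\star)\asymp r_{n,p}+p^{-8a},\qquad\text{while}\qquad\inf_{|T|=p}R_n^\circ(T)\asymp r_{n,p}.
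\]
More generally, $R_n(T_{q,q'})\asymp r_{n,q}+(qq')^{-4a}$. Moreover $R_n(T_p^{\rm reg})\asymp r_{n,p}+p^{-4a}$, and every grid with $\rho(T)\le A/p$ satisfies $R_n(T)\le C_AR_n(T_p^{\rm reg})$, with a constant which also depends on $A$.
\end{theorem}
\begin{proof}
The lags of $T_{q,q'}$ are multiples of $1/(2qq')$, and those of $T_p^{\rm reg}$ are multiples of $1/p$. All the lower bounds therefore follow from Theorems \ref{thm:every} and \ref{thm:lower}. The upper bound for $T_{q,q'}$ follows from Theorem \ref{thm:upper}(i) if $n\ge n_0$ and $q'\ge q_0$, from Theorem \ref{thm:upper}(ii) if $q'<q_0$, and from the zero estimator if $n<n_0$. The other upper bounds follow from Theorem \ref{thm:upper}(ii).
\end{proof}
There are three regimes. If $k\le a$, all grids with mesh of order $1/p$ are optimal. If $a<k\le3a$, the regular grid is suboptimal when $n$ is large compared with $p$, and the two-scale grid does as well as if the spectrum were known. If $k>3a$, the unknown spectrum has a cost for large $n$ which no grid avoids.

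\medskip\noindent
For fixed $\tau>0$, the rate $n^{-2s/(2s+1)}$ of fully observed curves can be attained on some grid if and only if
\[
p\gtrsim n^{\frac{\max\{2a,\ s/(4a)\}}{2s+1}}.
\]
On the regular grid, $s/(4a)$ is replaced by $s/(2a)$. For $\tau=0$, the first entry $2a$ of the maximum is replaced by $1$. Hence the best grid needs only the square root of the number of equally spaced points when $s\ge8a^2$, or when $\tau=0$ and $k\ge3a$.

\begin{remark}\label{rem:sigma}
The optimal rate $r_{n,p}+p^{-8a}$ is unchanged if $\sigma$ is known, as in \cite{S}. This is proved in Appendix \ref{app:lower}.
\end{remark}
\begin{remark}\label{rem:mono}
If $\lambda_j$ must be nonincreasing in $|j|$, the upper bounds still hold and the regular grid still has the term $p^{-4a}$ (Appendix \ref{app:lower}). It therefore remains suboptimal. The lower bounds $p^{-8a}$ and $p^{-(8a-2)}$ use oscillating spectra, and we do not determine the optimal exponent in the monotone class.
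\end{remark}

\appendix
\section{Proofs of Section 3}
We write $g=\Gamma\beta$, so that $g_j=\lambda_j\beta_j$, $g(t)=\E(Y_iZ_i(t))$ and $\|g\|_{(2a+k)}\le c'L$. We define $\theta$ by $\theta_j=\gamma_j^{-1/2}g_j$. Then $\|\theta\|_{(s)}\le c'L$ and $\E(Y_iZ_i)=\Phi\theta$. The covariance matrix $K_\lambda+\tau^2I$ of $Z_i$ lies between $\Sigma/c'$ and $c'\Sigma$, and $\E Y_i^2\lesssim1$. We often use that $\E|\xi\xi'|^2\le3\,\E|\xi|^2\,\E|\xi'|^2$ for centered real or complex Gaussian variables.

\subsection{Proof of Theorem \ref{thm:every}}
\textbf{Step 1: estimation of $g$.} The triples
\[
(x,y,G)=\Big(\sum_u\|\theta^u\|_{L^2}^2,\ \sum_u\|\theta^u\|_{(s)}^2,\ \sum_u(\Phi\theta^u)(\Phi\theta^u)^\top\Big)
\]
with $y<\infty$ form a convex cone in a finite-dimensional space. The zero triple satisfies the constraints $y\le1$ and $G\preceq\Sigma/n$ strictly, and $\mathcal B_n(T)\le1$. By Lagrange duality under Slater's condition, there exist $\mu\ge0$ and $Q\succeq0$ such that
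\[
x-\mu(y-1)-\tr\big(Q(G-\Sigma/n)\big)\le\mathcal B_n(T)
\]
on the whole cone. Taking the zero triple, and then arbitrarily large multiples of one function $f$, gives
\[
\mu+\frac{\tr(Q\Sigma)}n\le\mathcal B_n(T),\qquad\|f\|_{L^2}^2\le\mu\|f\|_{(s)}^2+\|Q^{1/2}\Phi f\|_2^2 .
\]
The vector $U=n^{-1}\sum_iY_iZ_i$ has mean $\Phi\theta$ and covariance at most $C\Sigma/n$. Let $\check\theta$ be a measurable minimizer of $\|Q^{1/2}(U-\Phi f)\|_2$ over the ball $\|f\|_{(s)}\le c'L$, which is compact in $L^2$. Then $\|Q^{1/2}\Phi(\check\theta-\theta)\|_2\le2\|Q^{1/2}(U-\Phi\theta)\|_2$. With $\check g_j=\gamma_j^{1/2}\check\theta_j$ we obtain
\[
\E\sum_j\gamma_j^{-1}|\check g_j-g_j|^2=\E\|\check\theta-\theta\|_{L^2}^2\lesssim\mu+\tr(Q\Sigma)/n\le\mathcal B_n(T).
\]

\noindent\textbf{Step 2: estimation of $\lambda_j$.} The convex set $\{(\delta_j,K_\delta):\delta\in\mathcal C\}$ does not meet the open convex set of pairs $(x,G)$ with $x>\omega_j$, $G$ symmetric and $n\|\Sigma^{-1/2}G\Sigma^{-1/2}\|_F^2<1$. Hence there is $(\alpha,W)\ne0$, with $W$ symmetric, such that
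\[
\alpha\delta_j-\tr(WK_\delta)\le\alpha x-\tr(WG)
\]
for all $\delta\in\mathcal C$ and all such $(x,G)$. Letting $x\to\infty$ shows that $\alpha\ge0$. If $\alpha=0$, the choice $\delta=0$ forces $W=0$. We may thus take $\alpha=1$. Minimizing the right-hand side gives
\[
\sup_{\delta\in\mathcal C}|\delta_j-\tr(WK_\delta)|+n^{-1/2}\|\Sigma^{1/2}W\Sigma^{1/2}\|_F\le\omega_j ,
\]
where we used $\mathcal C=-\mathcal C$. Set $\check\lambda_j=n^{-1}\sum_iZ_i^\top WZ_i-\tau^2\tr W$. Since $\lambda/c'\in\mathcal C$, its bias is at most $c'\omega_j$. Its variance is at most $2c'^2n^{-1}\|\Sigma^{1/2}W\Sigma^{1/2}\|_F^2$. Therefore $\E(\check\lambda_j-\lambda_j)^2\lesssim\omega_j^2$. Lemma \ref{lem:plug} gives $R_n(T)\lesssim\mathcal B_n(T)+\mathcal A_n(T)$. With $\check\lambda=\gamma$ it gives $R_n^\circ(T)\lesssim\mathcal B_n(T)$.

\medskip\noindent\textbf{Step 3: $R_n(T)\ge R_n^\circ(T)\gtrsim\mathcal B_n(T)$.} Take a family $(\theta^u)$ which satisfies the two constraints, and put $x=\sum_u\|\theta^u\|_{L^2}^2\le1$. Multiplying the family by an orthogonal matrix does not change the triple $(x,y,G)$. We may therefore assume that the $\theta^u$ are orthogonal in $L^2$.

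Fix $\lambda=\gamma$, $\sigma=\sigma_0$ and a small constant $\varepsilon>0$. For a vector of signs $\xi$, let $\beta_\xi$ be the slope associated with $\theta_\xi=\varepsilon\sum_u\xi_u\theta^u$. Then $\|\beta_\xi\|_\Gamma^2=\varepsilon^2x$ for all $\xi$, and $\|\beta_\xi\|_{(k)}=\|\theta_\xi\|_{(s)}$. The second constraint implies $n\|\Sigma^{-1/2}\Phi\theta^u\|_2^2\le1$ for each $u$. By Lemma \ref{lem:kl} and Pinsker's inequality, two sign vectors which differ in one place give laws at total variation distance at most $1/2$, if $\varepsilon$ is small.

Take any estimator and project it, for $\|\cdot\|_\Gamma$, onto the convex hull of the $\beta_\xi$. This does not increase its loss, which is now at most $4\varepsilon^2x$. Let $\xi$ be uniform. The sign of the $u$th coordinate of the estimator differs from $\xi_u$ with probability at least $1/4$, and such an error costs at least $\varepsilon^2\|\theta^u\|_{L^2}^2$. The average risk is thus at least $\varepsilon^2x/4$ (Assouad's argument). Finally $\E\|\theta_\xi\|_{(s)}^2\le\varepsilon^2$, so $\PP(\beta_\xi\notin W(k,L))\le\varepsilon^2/L^2\le1/32$ for small $\varepsilon$. Removing these values of $\xi$ leaves $R_n^\circ(T)\ge\varepsilon^2x/8$.

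\medskip\noindent\textbf{Step 4: $R_n(T)\gtrsim\mathcal A_n(T)$.} Fix $j$ and a sequence $\delta$ admissible for $\omega_j$. Consider the two parameter values
\[
\lambda=\gamma,\quad\beta=\varepsilon\jb j^{-k}\cos(2\pi j\,\cdot)\qquad\text{and}\qquad\lambda'=\gamma+\varepsilon\delta,\quad\beta'=(\gamma_j/\lambda_j')\beta,
\]
with $\sigma^2=(\sigma_0^2+\sigma_1^2)/2$ and $\sigma'^2=\sigma^2+\|\beta\|_\Gamma^2-\|\beta'\|_{\Gamma'}^2$. Both belong to the model if $\varepsilon$ is a small constant. They have the same $g$ and the same $\E Y^2$, so their Kullback--Leibler divergence is at most $C\varepsilon^2$ by Lemma \ref{lem:kl}. Both losses dominate $c'^{-1}\sum_l\gamma_l|\cdot|^2$, and
\[
\sum_l\gamma_l|\beta_l-\beta'_l|^2\gtrsim\varepsilon^4\jb j^{2a-2k}\delta_j^2 .
\]
The two-point bound \cite[Section 2.4]{T} gives $R_n(T)\gtrsim\jb j^{2a-2k}\delta_j^2$. We take the supremum over $\delta$ and $j$. \qed

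\begin{lemma}\label{lem:plug}
Given complex estimators $\check g_j$ with $\sum_j\gamma_j^{-2}|\check g_j|^2<\infty$ and real estimators $\check\lambda_j$, there is an estimator $\check\beta$ such that, for all $\beta\in W(k,L)$,
\[
\E\|\check\beta-\beta\|_\Gamma^2\lesssim\E\sum_j\gamma_j^{-1}|\check g_j-g_j|^2+\sup_j\jb j^{2a-2k}\,\E(\check\lambda_j-\lambda_j)^2 .
\]
\end{lemma}
\begin{proof}
Project $\check\lambda_j$ onto $[\gamma_j/c',c'\gamma_j]$ and put $\check\beta_j=\check g_j/\check\lambda_j$. Then
\begin{equation}\label{eq:ratio}
\check\beta_j-\beta_j=\frac{\check g_j-g_j+\beta_j(\lambda_j-\check\lambda_j)}{\check\lambda_j}.
\end{equation}
We square, multiply by $\lambda_j$, sum over $j$ and use $\|\beta\|_{(k)}\le L$. Replacing $\check\beta$ by its real part does not increase the loss.
\end{proof}

\begin{lemma}\label{lem:kl}
Consider two parameter values which satisfy \textbf{(H1)}--\textbf{(H3)} and give the same value of $\E Y^2$, at most $\sigma_1^2+c'L^2$. The Kullback--Leibler divergence between the laws of the sample is at most
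\[
Cn\Big(\|\Sigma^{-1/2}\Phi(\theta-\theta')\|_2^2+\|\Sigma^{-1/2}K_{\lambda-\lambda'}\Sigma^{-1/2}\|_F^2\Big).
\]
\end{lemma}
\begin{proof}
Let $V,V'$ be the two covariance matrices of $(Y,Z)$, and let $V_0=\mathrm{diag}(1,\Sigma)$. For $\xi=yY+z^\top Z$ we have $\Var\xi\ge\sigma_0^2y^2$, and
\[
z^\top\Sigma z/c'\le\Var(z^\top Z)\le2\Var\xi+2y^2\E Y^2\lesssim\Var\xi .
\]
Hence $V,V'\succeq cV_0$. For one observation, the sum of the divergences in the two directions is
\[
\tfrac12\tr\big(V^{-1}(V-V')V'^{-1}(V-V')\big)\lesssim\|V_0^{-1/2}(V-V')V_0^{-1/2}\|_F^2 .
\]
The blocks of $V-V'$ are $0$, $\Phi(\theta-\theta')$, its transpose, and $K_{\lambda-\lambda'}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}
We use the notation and the bounds of Lemma \ref{lem:mom} below, and we fix $m\in\mathcal M^\circ$.

\medskip\noindent\textbf{Step 1: a good event.} Let $\Omega$ be the event that, for all $|j|<\max\mathcal M$,
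\[
|\wh\lambda_j-\wt\lambda_j|\le\tfrac14(\ln n)\sqrt{v_ju_j/n},\qquad\wh v_j/v_j\in[\tfrac12,2],\qquad\wh u_j/u_j\in[\tfrac12,2].
\]
The summands of $\wh\lambda_j$, $\wh v_j$ and $\wh u_j$ have sub-exponential norms at most $C\sqrt{v_ju_j}$, $Cv_j$ and $Cu_j$. Bernstein's inequality gives $\PP(\Omega^c)\lesssim n\exp(-c\ln^2n)$. The loss of $\wt\beta$ is always $O(n^2)$, so $\Omega^c$ contributes $O(1/n)$ to the risk.

On $\Omega$, an index $j$ which passes the test defining $\wh{\mathcal M}$ satisfies $\wh\lambda_j>2|\wh\lambda_j-\wt\lambda_j|$. Therefore
\begin{equation}\label{eq:comp}
\wh\lambda_j/\wt\lambda_j\in[\tfrac12,2]\quad\text{and}\quad\wh\lambda_j\asymp\gamma_j\qquad\text{for }|j|<\max\wh{\mathcal M}.
\end{equation}
For $|j|<m$ we have $v_ju_j/\wt\lambda_j^2\lesssim m^{2a}+\tau^2m^{4a}/q\le n/\ln^3n$. These indices pass the test on $\Omega$ if $n_0$ is large, so $m\in\wh{\mathcal M}$.

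\medskip\noindent\textbf{Step 2: the noise.} Let $\varsigma^2=\E Y^2$. Gaussian regression gives $\wt x_{i,j}=\wt g_jY_i/\varsigma^2+\zeta_{i,j}$, where the $\zeta_{i,j}$ are independent of the responses. Hence
\[
\wh g_j=g_j+d_j+\frac{\wh\varsigma}{\sqrt n}\zeta_j,\qquad d_j=\frac{\wh\varsigma^{\,2}}{\varsigma^2}\wt g_j-g_j,\qquad\zeta_j=\frac{\sum_iY_i\zeta_{i,j}}{\sqrt n\,\wh\varsigma}.
\]
The vector $(\zeta_j)$ is centered Gaussian and independent of the responses, with covariance at most $\mathrm{diag}(v_j)$. The variable $D=\sum_{|j|<q/2}|d_j|^2/\gamma_j$ satisfies $\E D\lesssim q^{-2s}+1/n$. For $l\in\mathcal M$ put
\[
\chi_l=\sum_{|j|<l}\frac{|\zeta_j|^2}{\wt\lambda_j},\qquad V_l=\sum_{|j|<l}\frac{v_j}{\wt\lambda_j}\asymp l+\frac{\tau^2l^{2a+1}}q .
\]
The variable $\chi_l$ is a weighted sum of independent squared standard normal variables. The weights sum to at most $V_l$, and each is at most $w=\max_{|j|<l}v_j/\wt\lambda_j\lesssim V_l/l$. Thus $\ln\E e^{\chi_l/(8w)}\le V_l/(6w)$, and
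\[
\E(\chi_l-2V_l)_+\le8w\,e^{-V_l/(12w)}\lesssim l^{2a}e^{-cl}.
\]
It follows that $\mathcal E=2\wh\varsigma^{\,2}n^{-1}\max_{l\in\mathcal M}(\chi_l-2V_l)_+$ has expectation $O(1/n)$. On $\Omega$, for $l\in\wh{\mathcal M}$, \eqref{eq:comp} gives $24\wh\varsigma^{\,2}V_l/n\le\pen(l)\le384\wh\varsigma^{\,2}V_l/n$ and
\begin{equation}\label{eq:noise}
\Xi(l):=\frac{\wh\varsigma^{\,2}}n\sum_{|j|<l}\frac{|\zeta_j|^2}{\wh\lambda_j}\le\frac{\pen(l)}6+\mathcal E .
\end{equation}

\noindent\textbf{Step 3: the selected dimension.} Write $b(l)=\|\beta-\beta^{(l)}\|_\Gamma^2=\sum_{|j|\ge l}|g_j|^2/\lambda_j$, and work on $\Omega$. If $\wh m\ge m$, the definition of $\wh m$ gives
\[
\pen(\wh m)\le\pen(m)+\sum_{m\le|j|<\wh m}\frac{|\wh g_j|^2}{\wh\lambda_j}\le\pen(m)+C\big(b(m)+D\big)+3\,\Xi(\wh m).
\]
If $\wh m<m$, it gives $\sum_{\wh m\le|j|<m}|\wh g_j|^2/\wh\lambda_j\le\pen(m)$, and so $b(\wh m)\lesssim b(m)+\pen(m)+D+\Xi(m)$. By \eqref{eq:noise} and the monotonicity of $b$ and $\pen$, in both cases
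\[
b(\wh m)+\Xi(\wh m)\lesssim b(m)+\pen(m)+D+\mathcal E .
\]
For $n\ge L$, the projection onto the disc does not increase the loss. By \eqref{eq:ratio} and \eqref{eq:comp},
\[
\|\wt\beta-\beta\|_\Gamma^2\lesssim b(\wh m)+\Xi(\wh m)+D+\sum_{|j|<\wh m}\gamma_j^{-1}|\beta_j|^2(\wh\lambda_j-\lambda_j)^2 .
\]
In the last sum, the indices $|j|\ge m$ contribute $O(b(m))$ by \eqref{eq:comp}. The sum over all $|j|<m$ has expectation at most
\[
C\sum_{|j|<m}\gamma_j^{-1}|\beta_j|^2\Big(N^{-4a}+\frac{v_j}n\Big)\lesssim N^{-4a}\max(1,q^{2a-2k})+\frac{V_m}n\le N^{-4a}+q^{-2s}+\frac{V_m}n .
\]
Since $\E(\pen(m)\mathbf 1_\Omega)\lesssim V_m/n$, taking expectations proves the theorem. \qed

\begin{lemma}\label{lem:mom}
Let $q\ge q'\ge q_0$, with $q_0$ large. For $|j|<q/2$, let $\wt g_j,\wt\lambda_j,v_j,u_j$ be the expectations of $\wh g_j,\wh\lambda_j,\wh v_j,\wh u_j$. The vector $(\wt x_{i,j})_{|j|<q/2}$ has covariance $\mathrm{diag}(v_j)$, and
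\begin{equation}\label{eq:alias}
\wt g_j=\sum_{l\in\Z}g_{j+lq},\qquad v_j=\sum_{l\in\Z}\lambda_{j+lq}+\frac{\tau^2}q,\qquad\wt\lambda_j=\sum_{l\in\Z}(-1)^l\lambda_{j+lN}.
\end{equation}
Moreover $v_j\asymp\gamma_j+\tau^2/q$, $u_j\lesssim1$, $\Var\wh\lambda_j\lesssim v_j/n$, and
\[
|\wt\lambda_j-\lambda_j|\lesssim N^{-2a},\qquad\wt\lambda_j\asymp\gamma_j,\qquad\sum_{|j|<q/2}\gamma_j^{-1}|\wt g_j-g_j|^2\lesssim q^{-2s}.
\]
\end{lemma}
\begin{proof}
The mean of $e_l$ over $T'$ is $1$ if $q$ divides $l$, and $0$ otherwise. This gives the covariance and the first two formulas, as in \cite{S}. The difference between a point of $T'$ and a point of $T''$ is $(uq'-v-1/2)/N$, and $uq'-v$ runs exactly once through the residues modulo $N$. As $T'$ and $T''$ are disjoint, their measurement errors are independent. Thus
\[
\E\big(\wt x_{i,j}\overline{\wt w_{i,j}}\big)=\sum_l\frac{\lambda_l}N\sum_{y=0}^{N-1}e_{l-j}\Big(\frac{y-1/2}N\Big)=\sum_l(-1)^l\lambda_{j+lN}.
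\]
We have $\jb j\le q$, $|j+lq|\ge|l|q/2$ and $|j+lN|\ge|l|N/2$. Since $2a>1$, this gives the order of $v_j$ and the bound $|\wt\lambda_j-\lambda_j|\lesssim N^{-2a}\le q_0^{-2a}\gamma_j$. Hence $\wt\lambda_j\asymp\gamma_j$ for large $q_0$. Next, $u_j\le\Var Z_i(t)\lesssim1$ and $\Var\wh\lambda_j\le3v_ju_j/n$. Finally, the Cauchy--Schwarz inequality gives $\sum_{|j|<q/2}|\wt g_j-g_j|^2\lesssim q^{-4a-2k}\|g\|_{(2a+k)}^2$, and $\gamma_j^{-1}\le q^{2a}$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
Put
\[
J_{n,p}=\min\Big\{n^{\frac1{2s+1}},\ (np/\tau^2)^{\frac1{2s+2a+1}},\ p\Big\},
\]
where the second entry is infinite if $\tau=0$. Then $J_{n,p}\gtrsim1$, and for $J\asymp J_{n,p}$,
\begin{equation}\label{eq:J}
J^{-2s}\asymp r_{n,p},\qquad\frac Jn+\frac{\tau^2J^{2a+1}}{np}\lesssim r_{n,p}.
\end{equation}

\noindent\textbf{Part (i).} Take $m=\lceil J_{n,q}/4\rceil\in\mathcal M$. We have $m^{2a}\lesssim n^{2a/(2s+1)}$ and $\tau^2m^{4a}/q\lesssim n^{4a/(2s+2a+1)}$. Both exponents are smaller than $1$, so $m\in\mathcal M^\circ$ if $n_0$ is large. As $\|\beta-\beta^{(m)}\|_\Gamma^2\lesssim m^{-2s}$, Theorem \ref{thm:oracle} and \eqref{eq:J} give the result.

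\medskip\noindent\textbf{Part (ii).} If $\rho(T)>1/2$, the zero estimator suffices. Otherwise we apply Lemma \ref{lem:samp} to $D=T$, and we take $J=\lceil J_{n,m}/(4\pi)\rceil$, so that $J-1\le d$. For $|j|\ge J$ we set $\check g_j=0$ and $\check\lambda_j=\gamma_j$. These indices contribute $O(J^{-2s})$ to both terms of Lemma \ref{lem:plug}.

For $|j|<J$ let $z_{i,j}=\sum_rP_{jr}Z_i(x_r)$. By \eqref{eq:H},
\[
\E|z_{i,j}|^2=\lambda_j+\tau^2(PP^*)_{jj}+O(m^{-2a})\lesssim\gamma_j+\tau^2/m .
\]
The estimator $\check g_j=n^{-1}\sum_iY_iz_{i,j}$ has mean $g_j+\sum_{|l|>d}H_{jl}g_l$. By \eqref{eq:H} and \eqref{eq:J},
\[
\E\sum_{|j|<J}\gamma_j^{-1}|\check g_j-g_j|^2\lesssim J^{2a}m^{-4a-2k}+\frac Jn+\frac{\tau^2J^{2a+1}}{nm}\lesssim r_{n,m}.
\]
As $m\asymp1/\rho(T)$, this proves the bound on $R_n^\circ(T)$. The estimator $\check\lambda_j=n^{-1}\sum_i|z_{i,j}|^2-\tau^2(PP^*)_{jj}$ satisfies
\[
\jb j^{2a-2k}\E(\check\lambda_j-\lambda_j)^2\lesssim\jb j^{2a-2k}\Big(m^{-4a}+\frac{\gamma_j+\tau^2/m}n\Big)\lesssim m^{-4a}+r_{n,m}.
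\]
Hence $R_n(T)\lesssim r_{n,m}+\rho(T)^{4a}$. If $k\le a$ the last term is $O(r_{n,m})$, and the proof is complete.

Suppose that $k>a$. We apply Lemma \ref{lem:samp} to $T-T$ and mark the resulting objects with a prime. Since $T-T$ contains a translate of $T$, we have $d'\ge d$. For each $r$, write $x'_r=t-t'$ with $t,t'\in T$, and let $\check K_r=n^{-1}\sum_iZ_i(t)Z_i(t')-\tau^2\mathbf 1_{t=t'}$. It has mean $\sum_l\lambda_le_l(x'_r)$ and variance $O(1/n)$. For $|j|<J$ we now take $\check\lambda_j=\mathrm{Re}\sum_rP'_{jr}\check K_r$. Its variance is $O(1/n)$, because $\sum_r|P'_{jr}|\le2$. Its bias is $O(m'^{\,1/2-2a})$ by \eqref{eq:H}. As $\jb j^{2a-2k}\le1$, Lemma \ref{lem:plug} gives $R_n(T)\lesssim r_{n,m}+\rho(T-T)^{4a-1}$.

\medskip\noindent\textbf{Part (iii).} We may assume that $p$ is large. An arc of length $2\ln p/p$ avoids $T$ with probability at most $p^{-2}$. Covering $\TT$ by at most $p$ such arcs shows that $\rho(T)\lesssim\ln p/p$ with probability at least $1-1/p$.

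Let $T_1$ consist of the first $\lfloor p/2\rfloor$ points and $T_2$ of the others. The number of cells $[r/p,(r+1)/p)$ met by $T_1$ has mean at least $p/3$. By the bounded differences inequality, it is at least $p/4$ with probability at least $1-e^{-cp}$. In that case $T_1$ contains $p/12$ points which are $1/p$-separated. For an arc $I$ of length $\ell=72\ln p/p^2$, the set $T_1+I$ then has measure at least $p\ell/12$. It avoids $T_2$ with conditional probability at most $e^{-p^2\ell/24}=p^{-3}$. Covering $\TT$ by at most $p^2$ such arcs shows that $\rho(T-T)\lesssim\ln p/p^2$ with probability at least $1-C/p$. We conclude by part (ii). \qed

\medskip\noindent
The next lemma is a standard form of stable trigonometric sampling.
\begin{lemma}\label{lem:samp}
Let $D\subset\TT$ be finite with $\rho(D)\le1/2$. Put $m=\lfloor1/(2\rho(D))\rfloor$ and $d=m/(4\pi)$. There are points $x_1,\dots,x_m\in D$ and a matrix $P=(P_{jr})_{|j|\le d,\,r\le m}$ with $\|P\|_{op}\le2m^{-1/2}$ such that $H_{jl}=\sum_rP_{jr}e_l(x_r)$ equals $\mathbf 1_{j=l}$ for $|l|\le d$, and
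\begin{equation}\label{eq:H}
\begin{gathered}
\sum_{|l|>d}\gamma_l|H_{jl}|^2\lesssim m^{-2a},\qquad\sum_{|l|>d}\gamma_l|H_{jl}|\lesssim m^{\frac12-2a},\\
\sum_{|j|\le d}\Big|\sum_{|l|>d}H_{jl}g_l\Big|^2\lesssim m^{-4a-2k}\|g\|_{(2a+k)}^2 .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Choose $x_r\in D\cap[r/m,(r+1/2)/m]$. Let $f$ be a trigonometric polynomial of degree at most $d$, and let $f^\flat$ equal $f(x_r)$ on $[r/m,(r+1)/m)$. Then $\|f-f^\flat\|_{L^2}\le\|f'\|_{L^2}/m\le\|f\|_{L^2}/2$, so $\sum_r|f(x_r)|^2\ge m\|f\|_{L^2}^2/4$. We take for $P$ the pseudo-inverse of $(e_l(x_r))_{r\le m,\,|l|\le d}$. It has the stated norm, and $H_{jl}=\mathbf 1_{j=l}$ for $|l|\le d$.

The large sieve inequality \cite{MV} states that $\sum_r|\sum_{l\in B}c_le_l(x_r)|^2\le(|B|+1/\Delta)\sum_l|c_l|^2$ if the $x_r$ are $\Delta$-separated and $B$ is an interval of integers. Here $\Delta=1/(2m)$, so any $m$ consecutive columns of $H$ form a matrix of operator norm at most $2\sqrt3$. Cut each of the sets $\{l>d\}$ and $\{l<-d\}$ into consecutive blocks of length $m$. On the $b$th block, $\jb l\gtrsim bm$. This block contributes $O((bm)^{-2a})$ to the first sum in \eqref{eq:H} and $O(m^{1/2}(bm)^{-2a})$ to the second. It contributes $O((bm)^{-2a-k}\|g\|_{(2a+k)})$ to the square root of the third. These bounds are summable in $b$.
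\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\textbf{Bound on $\mathcal B_n(T)$.} Let $J=\lceil J_{n,p}\rceil$. The real trigonometric polynomials with frequencies $J\le|j|<2J$ form a space of dimension $2J$. On this space, the quadratic form $\|\Phi f\|_2^2$ has rank at most $p$ and trace $p\sum_{J\le|j|<2J}\gamma_j\le2pJ^{1-2a}$. Let $\varphi^1,\dots,\varphi^J$ be orthonormal eigenvectors for its $J$ smallest eigenvalues, and let $G=\sum_u(\Phi\varphi^u)(\Phi\varphi^u)^\top$. Then
\[
G\preceq K_\gamma,\qquad G\preceq2pJ^{-2a}I,\qquad G=0\ \text{ if }J\ge p .
\]
By the definition of $J$, one of the inequalities $J^{2s+1}\ge n$, $\tau^2J^{2s+2a+1}\ge np$, $J\ge p$ holds. Since $4^{-s}\le1/2$, in each case $n4^{-s}J^{-2s-1}G\preceq\Sigma$. Also $\|\varphi^u\|_{(s)}\le(2J)^s$. The family $\theta^u=2^{-s}J^{-s-1/2}\varphi^u$ is therefore admissible, and $\mathcal B_n(T)\ge(2J)^{-2s}\asymp r_{n,p}$.

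\medskip\noindent\textbf{Bound on $\mathcal A_n(T)$.} As in classical lower bounds for quadrature, we use a function which vanishes at all the nodes. If $f$ is real, even, continuous and zero on $T-T$, its Fourier coefficients give the zero matrix $K_{(f_l)}$. Hence, for such $f$,
\begin{equation}\label{eq:fool}
|f_l|\le A\gamma_l\ \text{ for all }l\qquad\Longrightarrow\qquad\mathcal A_n(T)\ge\omega_0^2\ge(f_0/A)^2\ \text{ for all }n.
\end{equation}
Let $\psi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with a smooth even probability density supported in $[-1/2,1/2]$. It vanishes outside $(-1,1)$. Its Fourier transform $\Psi(y)=\int\psi(t)e^{-2\pi\mathrm iyt}dt$ satisfies $\Psi(0)=1$, vanishes at the other integers, and
\begin{equation}\label{eq:Psi}
|\Psi(wl)|\lesssim(1+w|l|)^{-2a}\le w^{-2a}\gamma_l\qquad\text{for }0<w\le1 .
\end{equation}
Let $(x-w,x+w)$ be an arc which avoids $T-T$, with $w=\rho(T-T)/2$. The set $T-T$ is symmetric, so the periodization $f$ of $\psi((\cdot-x)/w)+\psi((\cdot+x)/w)$ vanishes on it. We have $f_l=2w\Psi(wl)\cos(2\pi lx)$. Thus \eqref{eq:fool} applies with $A=Cw^{1-2a}$ and gives $\mathcal A_n(T)\gtrsim w^{4a}$. Finally $|T-T|\le p^2$, so $\rho(T-T)\ge p^{-2}$. \qed

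\medskip\noindent\textbf{Proof of Remark \ref{rem:sigma}.} Step 3 of the proof of Theorem \ref{thm:every} works for any fixed $\sigma$, so only the term $p^{-8a}$ needs an argument. Choose the arc above inside $[1/3,1/2]$, with $w\asymp p^{-2}$. Then $\Psi(w)\ge1/2$ and $\cos(2\pi x)\le-1/2$, so $\delta_l=f_l/A$ satisfies $\delta_0\asymp-\delta_1\asymp p^{-4a}$. Let $\lambda'=\gamma+\varepsilon\delta$ and $g=\varepsilon+2g_1\cos(2\pi\cdot)$. Since $\delta_0$ and $\delta_1$ have opposite signs, we can choose $g_1\asymp\varepsilon$ so that $\sum_jg_j^2/\gamma_j=\sum_jg_j^2/\lambda'_j$. For small $\varepsilon$, the slopes with coefficients $g_j/\gamma_j$ and $g_j/\lambda'_j$ lie in $W(k,L)$. With the spectra $\gamma$ and $\lambda'$ and the same $\sigma$, they give the same law of $(Y,Z)$. Their means differ by a quantity of order $p^{-4a}$. \qed

\medskip\noindent\textbf{Proof of Remark \ref{rem:mono}.} Let $\lambda_l/\gamma_l$ equal $\sqrt{c'}$, $1$ or $1/\sqrt{c'}$ according as $|l|<p$, $|l|=p$ or $|l|>p$. Add $2\varepsilon\gamma_p(1-\cos2\pi pt)$ to the covariance function. For small $\varepsilon$, both spectra are monotone and satisfy \textbf{(H3)}. They give the same covariance matrix on $T_p^{\rm reg}$, and their values at $0$ differ by $2\varepsilon\gamma_p$. The argument of Step 4 of the proof of Theorem \ref{thm:every}, with $j=0$, gives the lower bound $cp^{-4a}$. \qed

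\section{Proof of Theorem \ref{thm:random}}
Let $T=\{t_1,\dots,t_p\}$, with $p$ large, and let $M=p^2$. For $x\in\Z$, set $\chi(x)=1$ if $x/M$ is at distance more than $1/M$ from $T-T$, and $\chi(x)=0$ otherwise. The function $\chi$ is even and $M$-periodic. Define
\[
F_l=\sum_{x=0}^{M-1}\chi(x)\cos(2\pi lx/M),\qquad f(t)=\sum_{x\in\Z}\chi(x)\psi(Mt-x).
\]
The function $f$ is even, $1$-periodic and zero on $T-T$, and $f_l=M^{-1}\Psi(l/M)F_l$.

We apply Lemma \ref{lem:fluct} with $\nu=3\ln p$, Markov's inequality and a union bound over the $M$ residues of $l$. With probability at least $1-1/p$, we get $|F_l-\E F_l|\lesssim p\ln^3p$ for all $l$. By Lemma \ref{lem:mean}, on this event $f_0\asymp1$, and $|F_l|\lesssim p\ln^3p$ whenever $M$ does not divide $l$. At the nonzero multiples of $M$ we have $\Psi(l/M)=0$. By \eqref{eq:Psi},
\[
|f_l|\lesssim p^{-1}(\ln p)^3M^{2a}\gamma_l=p^{4a-1}(\ln p)^3\gamma_l\qquad\text{for all }l .
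\]
Now \eqref{eq:fool} gives $\mathcal A_n(T)\gtrsim p^{-(8a-2)}(\ln p)^{-6}$. Theorems \ref{thm:every} and \ref{thm:lower} complete the proof. \qed

\begin{lemma}\label{lem:mean}
We have $\E F_0\asymp M$, and $|\E F_l|\lesssim p$ if $M$ does not divide $l$.
\end{lemma}
\begin{proof}
For all but $O(1)$ residues $x$, the two arcs $\pm x/M+[-1/M,1/M]$ are disjoint and do not contain $0$. For such $x$, $\chi(x)=1$ if and only if none of the events $A_{hh'}=\{t_h-t_{h'}\text{ lies in one of these arcs}\}$, $h<h'$, occurs. These events have probability $4/M$ and are pairwise independent. Each is independent of the family of those which share no index with it.

We use the Poisson approximation of \cite[Theorem 1]{AGG}. It states that the probability that no event occurs differs from $e^{-\mu}$, where $\mu=\sum\PP(A_{hh'})$, by at most $b_1+b_2$. Here $b_1$ is the sum of $\PP(A)\PP(A')$ over ordered pairs of events sharing an index, and $b_2$ is the sum of $\PP(A\cap A')$ over such pairs with $A\ne A'$. In our case $\mu=2(1-1/p)$ and $b_1+b_2\lesssim p^3/M^2=1/p$. Hence $\E\chi(x)=e^{-\mu}+O(1/p)$, and we sum over $x$.
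\end{proof}

\noindent
In the last two lemmas, $\|\xi\|_\nu=(\E|\xi|^\nu)^{1/\nu}$ for a random variable $\xi$. Moving one point can change $F_l$ by a quantity of order $p$, so bounded differences alone give fluctuations of order $p^{3/2}$. We gain a factor $\sqrt p$ from translation invariance and second differences, in the spirit of higher-order concentration \cite{BGS}.

\begin{lemma}\label{lem:fluct}
For all $l$ and all $\nu\ge2$, $\|F_l-\E F_l\|_\nu\lesssim p\nu^3$.
\end{lemma}
\begin{proof}
Let $G$ be a function of independent variables, and let $G^{(h)}$ be obtained by replacing the $h$th variable by an independent copy. By \cite[Theorem 2]{BBLM} and Jensen's inequality,
\begin{equation}\label{eq:bblm}
\|(G-\E G)_+\|_\nu\le C\sqrt\nu\,\Big\|\Big(\sum_h(G-G^{(h)})_+^2\Big)^{1/2}\Big\|_\nu,\qquad\nu\ge2 .
\end{equation}
Write $F=F_l$, and let $(t'_h)$ and $(t''_h)$ be independent copies of $(t_h)$. Let $\Delta_h$ be $F$ minus its value after $t_h$ is replaced by $t'_h$. For $h'\ne h$, let $\Delta_{hh'}$ be $\Delta_h$ minus its value after $t_{h'}$ is replaced by $t''_{h'}$. Put
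\[
G=\Big(\sum_h\Delta_h^2\Big)^{1/2},\qquad H=\Big(\sum_{h\ne h'}\Delta_{hh'}^2\Big)^{1/2}.
\]

\noindent\textbf{Step 1: reduction to $H$.} Inequality \eqref{eq:bblm}, applied to $\pm F$, gives $\|F-\E F\|_\nu\lesssim\sqrt\nu\|G\|_\nu$.

A common translation of all the points leaves $F$ unchanged. So $\E(F\mid t_h)$ is constant, and $\E(\Delta_h\mid t_h,t'_h)=0$. The Efron--Stein inequality, applied conditionally on $(t_h,t'_h)$, gives $\E\Delta_h^2\le\sum_{h'\ne h}\E\Delta_{hh'}^2$. Therefore $\E G\le\|H\|_\nu$.

Now regard $G$ as a function of the independent pairs $(t_h,t'_h)$. If $G>0$, the triangle inequality gives
\[
G^{(h')}\ge(G^2-\Delta_{h'}^2)^{1/2}-\Big(\sum_{h\ne h'}\Delta_{hh'}^2\Big)^{1/2}\ge G-\frac{\Delta_{h'}^2}G-\Big(\sum_{h\ne h'}\Delta_{hh'}^2\Big)^{1/2}.
\]
One point takes part in fewer than $2p$ lags, and each lag affects at most three residues $x$. Hence $|\Delta_h|\le12p$, and
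\[
\sum_{h'}(G-G^{(h')})_+^2\le2\max_h\Delta_h^2+2H^2\lesssim p^2+H^2 .
\]
By \eqref{eq:bblm}, $\|G\|_\nu\lesssim\sqrt\nu(p+\|H\|_\nu)$. Thus $\|F-\E F\|_\nu\lesssim\nu(p+\|H\|_\nu)$.

\medskip\noindent\textbf{Step 2: $\|H\|_\nu\lesssim p\nu^2$.} Fix $h\ne h'$ and let $T_0=T\setminus\{t_h,t_{h'}\}$. The function $\chi$ of the grid $T_0\cup\{u,v\}$ is
\[
\chi_0(1-\alpha_u)(1-\alpha_v)(1-\alpha_{uv}).
\]
Here $\chi_0$ is the function $\chi$ of $T_0$, $\alpha_u(x)$ indicates that $x/M$ is within $1/M$ of $\pm(u-T_0)$, and $\alpha_{uv}(x)$ indicates that it is within $1/M$ of $\pm(u-v)$. This product differs from $\chi_0(1-\alpha_u-\alpha_v)$ by at most $\alpha_u\alpha_v+\alpha_{uv}$, and $\chi_0(1-\alpha_u-\alpha_v)$ cancels in a mixed second difference. Hence
\[
|\Delta_{hh'}|\le\sum_{u\in\{t_h,t'_h\}}\ \sum_{v\in\{t_{h'},t''_{h'}\}}\Big(6+\sum_{x=0}^{M-1}\alpha_u(x)\alpha_v(x)\Big).
\]
If $\alpha_u(x)\alpha_v(x)=1$, there are $y,z\in T_0$ with $|(u-y)\pm(v-z)|_\TT\le2/M$. Each such pair $(y,z)$ accounts for at most six residues $x$. We count the pairs conditionally on $(u,v)$, which is independent of $T_0$.
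\begin{itemize}
\item The pairs with $y\ne z$ satisfy $|y-z\pm(u-v)|_\TT\le2/M$ or $|y+z-u-v|_\TT\le2/M$. This symmetric relation satisfies the condition of Lemma \ref{lem:graph}, so their number has $\nu$-norm $O(\nu^2)$.
\item The pairs with $y=z$ and the sign $+$ satisfy $|u+v-2y|_\TT\le2/M$. Their number is binomial with parameters $p-2$ and $4/M$, so it has $\nu$-norm $O(\nu)$.
\item The pairs with $y=z$ and the sign $-$ exist only if $|u-v|_\TT\le2/M$. There are fewer than $p$ of them.
\end{itemize}
Therefore $|\Delta_{hh'}|\lesssim\xi_{hh'}+pI_{hh'}$, where $\|\xi_{hh'}\|_\nu\lesssim\nu^2$ and $I_{hh'}$ indicates that $|u-v|_\TT\le2/M$ for one of the four pairs $(u,v)$. The sum $\sum_{h\ne h'}I_{hh'}$ is at most twice the number of pairs at distance at most $2/M$ among the $3p$ points $t_h,t'_h,t''_h$. By Lemma \ref{lem:graph}, it has $\nu$-norm $O(\nu^2)$. Minkowski's inequality gives
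\[
\|H\|_\nu^2\lesssim\sum_{h\ne h'}\|\xi_{hh'}\|_\nu^2+p^2\Big\|\sum_{h\ne h'}I_{hh'}\Big\|_\nu\lesssim p^2\nu^4 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:graph}
Consider at most $3p$ independent uniform points $y_1,y_2,\dots$ of $\TT$ and a measurable symmetric relation $\sim$ such that $\PP(y\sim y_1)\le12/p^2$ for every $y\in\TT$. For $\nu\ge2$, the number of pairs $h<h'$ with $y_h\sim y_{h'}$ has $\nu$-norm at most $C\nu^2$.
\end{lemma}
\begin{proof}
These pairs are the edges of a graph. Let $m_1$ be the size of a largest matching and $m_2$ the largest degree. Every edge meets a vertex of this matching, so there are at most $2m_1m_2$ edges. For $r\ge1$, union bounds give
\[
\PP(m_1\ge r)\le\frac1{r!}\Big(\frac{9p^2}2\cdot\frac{12}{p^2}\Big)^r=\frac{54^r}{r!},\qquad\PP(m_2\ge r)\le\frac{3p}{r!}\Big(\frac{36}p\Big)^r\le\frac{108^r}{r!}.
\]
Thus $\|m_1\|_{2\nu}+\|m_2\|_{2\nu}\lesssim\nu$, and we conclude by the Cauchy--Schwarz inequality.
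\end{proof}

\end{document}
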